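# Ordered Variational Inequalities and Ordered Complementarity Problems with Uniform P-Mappings

Claude

*Autonomous unpublished manuscript*

We study ordered variational inequalities defined by a lattice-valued inner product, without order comparability or compactness. On an order projectable set, a uniform P-mapping has a unique solution if its local modulus of continuity is at most a small multiple of $r\log^2(1/r)$. For a suitable inner product, a large multiple does not suffice. As consequences, Moré's theorem extends to locally Lipschitz mappings in every Banach lattice, and so does a Lipschitz form of the Samelson–Thrall–Wesler theorem. For merely continuous mappings, Moré's theorem holds in a Hilbert lattice if and only if the lattice is atomic.

## 1. Introduction

Let $X$ be a real Banach space, $(U;\succcurlyeq)$ a Banach lattice, $C\subseteq X$ a nonempty closed convex set, and $f$ a mapping from $C$ to $L(X,U)$. The *ordered variational inequality* asks for $x^*\in C$ with

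$$f(x^*)(x-x^*)\succcurlyeq 0,\quad\forall x\in C. \tag{1}$$

When $C$ is a cone, (1) is equivalent to the *ordered complementarity problem*

$$f(x^*)(x^*)=0,\qquad f(x^*)(x)\succcurlyeq0,\quad\forall x\in C. \tag{2}$$

Li and Wen [1] introduced these problems to treat outcomes that are only partially ordered. Their existence theorem requires compactness and *linear order comparability*. At an interior point $z$ of $C$, comparability makes the range of $f(z)$ totally ordered, and hence at most one-dimensional. This leaves the question of what guarantees a solution when the outcomes really are incomparable.

For $U=\mathbb R$, continuity and strong monotonicity suffice, with no compactness [2–5]. For a partially ordered example, take $X=U=\mathbb R^n$, $C=\mathbb R^n_+$, and $f(x)h=(F_i(x)h_i)_{i\le n}$. Then (2) is the usual complementarity problem, and monotonicity can be weakened to the *uniform P-condition*

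$$\max_i\,(F_i(x)-F_i(y))(x_i-y_i)\ge c\|x-y\|^2,\qquad c>0. \tag{3}$$

For linear $F$, this condition characterizes unique solvability for all constant terms [6, 7]. Moré [8] proved that every continuous $F$ satisfying (3) on $\mathbb R^n_+$ has exactly one solution (see also [9, Section 3.5]).

In infinite dimensions, Borwein and Dempster [10] studied order-theoretic classes of linear operators, with an emphasis on least solutions. Nishimura and Ok [11] obtained solutions from order preservation, and linear P-operators relative to a basis appear in [12, 13]. We know of no earlier version of Moré's theorem for general Banach lattices.

The left side of (3) is the norm of the positive part of $(f(x)-f(y))(x-y)$, so (3) makes sense for problem (1). We consider $f(x)=[F(x),\cdot\,]$, where $[\cdot,\cdot]$ is a $U$-valued inner product and $F$ satisfies this condition. We prove the following.

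1. If $C$ is order projectable and $F$ has local modulus of continuity at most $\kappa r\log^2(1/r)$ with $\kappa<c/4$, then (1) has a unique solution (Theorem 7). This covers the positive cone of every Banach lattice.
2. The function $r\log^2(1/r)$ is optimal in that theorem, up to a constant factor (Theorem 11).
3. Moré's theorem for continuous mappings holds in a Hilbert lattice exactly when the lattice is atomic (Theorem 12). In $L^2[0,1]$ it fails even for a locally Hölder mapping.

The existence proof adapts the classical continuation method to approximate solutions. Lattice-valued inner products are modeled on Kaplansky's modules [14]. Our counterexamples are relatives of the nonsurjective expanding mappings built for Nirenberg's problem [15, 16], and the first uses Schoenberg's Gaussian kernel embedding [17].

Section 2 collects the preliminaries. Sections 3, 4, and 5 prove the three results in turn, and Section 6 interprets them for a market.

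## 2. Preliminaries

We follow [18, 19] for Banach lattices. The triangle inequality in $U$ is never needed, so we also allow $U$ to be a quasi-Banach lattice.

**Definition 1.** An *ordered inner product* on a Banach space $X$ is a symmetric bilinear mapping $[\cdot,\cdot]:X\times X\to U$ with $[x,x]\succcurlyeq0$ and $\|[x,x]\|=\|x\|^2$ for all $x$.

**Example 2.** Every Banach lattice $X$ carries the *lattice product* $[x,y]=xy$. It takes values in the 2-concavification $U$ of $X$, where $\|w\|_U=\||w|^{1/2}\|_X^2$ [18, Section 1.d]. For $X=L^2$ this is the pointwise product in $U=L^1$. In general, relations among finitely many elements can be checked pointwise, by representing a principal ideal as a space $C(K)$.

**Lemma 3.** *For $u,w\in X$ and $\lambda>0$,*

$$4\lambda\|[u,w]^+\|\le\|w+\lambda u\|^2,\qquad \|[u,w]^+\|\le\|u\|\|w\|.$$

*Proof.* We have $[w+\lambda u,w+\lambda u]-4\lambda[u,w]=[w-\lambda u,w-\lambda u]\succcurlyeq0$. Hence $4\lambda[u,w]^+\preccurlyeq[w+\lambda u,w+\lambda u]$, which gives the first inequality. For $u,w\ne0$, the choice $\lambda=\|w\|/\|u\|$ gives the second. □

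**Definition 4.** For $x\in C$, let $N(x)=\{n\in X:[n,y-x]\preccurlyeq0\text{ for all }y\in C\}$. A nonempty closed convex set $C$ is *order projectable* if every $z\in X$ admits a point $Pz\in C$ with $z-Pz\in N(Pz)$.

The whole space is order projectable. So is every nonempty closed convex subset of a Hilbert space, with $U=\mathbb R$. For the lattice product, $X^+$ is order projectable with $Pz=z^+$, and order intervals are order projectable by truncation.

**Lemma 5.** *If $n\in N(x)$ and $n'\in N(x')$, then $[x-x',n-n']\succcurlyeq0$. On an order projectable set, $P$ is unique and nonexpansive, and $P(x+n)=x$.*

*Proof.* Add the two defining inequalities to get the first assertion. It gives $[x-x',x-x']\preccurlyeq[x-x',x+n-x'-n']$. By Lemma 3, $\|x-x'\|\le\|(x+n)-(x'+n')\|$, and the rest follows. □

## 3. The Solvability of Ordered Variational Inequalities with Uniform P-Mappings

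**Definition 6.** A mapping $F:C\to X$ is a *uniform P-mapping* with constant $c>0$ if

$$\big\|[F(x)-F(y),x-y]^+\big\|\ge c\|x-y\|^2,\quad\forall x,y\in C. \tag{4}$$

We write $\mathrm{VOI}(C,F)$ for problem (1) with $f(x)=[F(x),\cdot\,]$.

Condition (4) involves only the positive part of the product, so the product need not be comparable with $0$.

**Theorem 7.** *Let $X$ have an ordered inner product, let $C$ be order projectable, and let $F:C\to X$ be a uniform P-mapping with constant $c$. Suppose that each point of $C$ is the center of a ball $B$ such that the modulus of continuity $\omega$ of $F$ on $B\cap C$ satisfies*

$$\liminf_{r\downarrow0}\frac{\omega(r)}{r\log^2(1/r)}<\frac c4. \tag{5}$$

*Then $\mathrm{VOI}(C,F-z)$ has exactly one solution $x(z)$ for each $z\in X$, and $\|x(z)-x(z')\|\le\|z-z'\|/c$.*

**Remark 8.** Locally Lipschitz mappings satisfy (5). The hypothesis on $C$ is necessary, since it is the existence assertion for $F=I$.

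*Proof of Theorem 7.* Let $\Gamma=\{(x,a):x\in C,\ a-F(x)\in N(x)\}$. For $p=(x,a)\in\Gamma$ and $\lambda\ge0$, put $\pi_\lambda p=a+\lambda x$. Given also $p'=(x',a')\in\Gamma$, write $u=x-x'$. By Lemma 5,

$$[u,F(x)-F(x')]\preccurlyeq[u,a-a']\preccurlyeq[u,a-a'+\lambda u].$$

So (4) and Lemma 3 give

$$\|\pi_\lambda p-\pi_\lambda p'\|\ge\max\{c,2\sqrt{c\lambda}\}\,\|x-x'\|. \tag{6}$$

A point $x$ solves $\mathrm{VOI}(C,F-z)$ exactly when $(x,z)\in\Gamma$. Thus (6) proves uniqueness and the Lipschitz estimate.

By (5), $F$ is continuous. Since $\Gamma$ is described by the equation $x=P(x+a-F(x))$, it is closed. By (6), the nonempty set $\pi_0\Gamma$ is closed too. It remains to show that it is open.

Fix $(x_0,a_0)\in\Gamma$, and let $B$ be the ball about $x_0$ in the hypothesis, with radius $R$. Write $L=\log(1/r)$. There is $\kappa\in(0,c/4)$ such that $\omega(r)\le\kappa rL^2$ along a sequence $r\to0$. Choose $\eta\in(0,1)$ and $q>(1+\eta)/(1-\eta)$ with

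$$\theta:=\eta^{-1}\sqrt{(1+\eta)\kappa/c}\,\log q<1.$$

This is possible because $\eta^{-1}\log\frac{1+\eta}{1-\eta}\to2$ as $\eta\to0$. For a sufficiently small $r$ in the sequence, set

$$\lambda_0=(1+\eta)\kappa L^2,\qquad e_0=3\kappa rL^2/\eta,\qquad s=r^{(1-\theta)/2}.$$

Let $S(\lambda,\rho,e)$ denote the following statement: whenever $p=(x,a)\in\Gamma$ and $z\in X$ satisfy $\|x-x_0\|\le\rho$ and $\|z-\pi_\lambda p\|\le s$, some $p'\in\Gamma$ satisfies $\|z-\pi_\lambda p'\|\le e$.

*Step 1: $S(\lambda_0,R/2,e_0)$ holds.* Starting from $p_1=p$, define $p_n=(x_n,a_n)\in\Gamma$ by

$$x_{n+1}=P\big((z-F(x_n))/\lambda_0\big),\qquad a_{n+1}=F(x_{n+1})+z-F(x_n)-\lambda_0x_{n+1}.$$

Put $s_n=\|z-\pi_{\lambda_0}p_n\|$. Since $x_n=P((\pi_{\lambda_0}p_n-F(x_n))/\lambda_0)$, we have $\|x_{n+1}-x_n\|\le s_n/\lambda_0$.

If $s_n\le s$, then $\|x_n-x\|\le2s/c$ by (6), so $x_n,x_{n+1}\in B$. Dividing the segment between them into pieces of length at most $r$, we get

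$$s_{n+1}=\|F(x_{n+1})-F(x_n)\|\le\kappa rL^2+\frac{s_n}{1+\eta}.$$

The fixed point of this recursion is less than $e_0\le s$. Hence $s_n\le s$ for all $n$, and eventually $s_n\le e_0$.

*Step 2: if $qe\le s$ and $0<\delta\le\min\{\lambda,2\eta\sqrt{c\lambda}\}$, then $S(\lambda,\rho,e)$ implies $S(\lambda-\delta,\rho-2s/c,qe)$.* Start from $p_1=p$, and now put $s_n=\|z-\pi_{\lambda-\delta}p_n\|$. If $s_n\le s$, then $\|x_n-x_0\|\le\rho$ by (6). Applying $S(\lambda,\rho,e)$ to $p_n$ and $z+\delta x_n$, we find $p_{n+1}\in\Gamma$ with

$$\|z+\delta x_n-\pi_\lambda p_{n+1}\|\le e.$$

By (6), $2\sqrt{c\lambda}\,\|x_{n+1}-x_n\|\le s_n+e$. Therefore $s_{n+1}\le e+\eta(s_n+e)$. The fixed point of this recursion is less than $qe$, and we conclude as in Step 1.

*Step 3.* Apply Step 2 repeatedly with the largest allowed $\delta$. Each application either reaches $\lambda=0$ or decreases $\sqrt{\lambda/c}$ by at least $\eta$. So the number of applications needed is $m\le1+\theta L/\log q$. As $r\to0$,

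$$q^me_0=O(r^{1-\theta}L^2)=o(s),\qquad ms\to0.$$

All the applications are therefore permitted, and $S(0,R/4,s/2)$ holds.

Let $\|z-a_0\|\le cR/8$. Divide the segment from $a_0$ to $z$ by points $z_j$ with gaps at most $s/2$. If $(x,a)\in\Gamma$ and $\|z_j-a\|\le s/2$, then $\|x-x_0\|\le R/4$ by (6), and $\|z_{j+1}-a\|\le s$. So some point of $\pi_0\Gamma$ lies within $s/2$ of $z_{j+1}$. By induction, $\operatorname{dist}(z,\pi_0\Gamma)\le s/2$. Letting $r\to0$ gives $z\in\pi_0\Gamma$. □

For the lattice product, $\mathrm{VOI}(X^+,F)$ is equivalent to

$$x\wedge F(x)=0. \tag{7}$$

Indeed, testing the inequality at $0$, $2x$, and $x+F(x)^-$ gives $xF(x)=0$ and $F(x)\succcurlyeq0$. The converse is clear. The next two corollaries refer to this product.

**Corollary 9.** *Let $X$ be any Banach lattice. If a uniform P-mapping $F:X^+\to X$ is locally Lipschitz, or more generally satisfies (5) near each point, then (7) has exactly one solution.*

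In the linear case the P-condition is also necessary.

**Corollary 10.** *A bounded linear operator $T$ on a Banach lattice $X$ is a uniform P-mapping if and only if $x\wedge(Tx+q)=0$ has exactly one solution for each $q\in X$ and this solution is a Lipschitz function of $q$.*

*Proof.* One direction is Theorem 7. For the other, let $M$ be the Lipschitz constant. Given $u\in X$, put

$$v=Tu,\qquad e=u^+\wedge v^+-u^-\wedge v^-.$$

Pointwise, $(u-e)(v-e)\le0$ and $e^2\le(uv)^+$. Hence $(u-e)^\pm$ solves the problem for $q_\pm=(v-e)^\pm-T(u-e)^\pm$. Since $q_+-q_-=Te-e$, we obtain

$$\|u\|\le(1+M\|T-I\|)\,\|e\|\le(1+M\|T-I\|)\,\|[u,Tu]^+\|^{1/2}.\qquad\square$$

## 4. The Optimality of the Modulus of Continuity

Let $X=\ell^2$ and $U=\ell^\infty$. Take a sequence $(e_k)$ dense in the unit sphere of $X$, and put $[x,y]=(\langle x,e_k\rangle\langle y,e_k\rangle)_k$. This is an ordered inner product, and

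$$\|[u,v]^+\|=\frac{\|u\|\|v\|+\langle u,v\rangle}{2}=\inf_{\lambda>0}\frac{\|v+\lambda u\|^2}{4\lambda}. \tag{8}$$

**Theorem 11.** *For this product there is a uniform P-mapping $F:X\to X$, with global modulus of continuity $O(r\log^2(1/r))$ as $r\to0$, such that $\mathrm{VOI}(X,F)$ has no solution.*

*Proof.* In the Fock space $\mathcal F(X)=\bigoplus_{n\ge0}X^{\otimes n}$, let

$$\mathcal E(x)=e^{-\|x\|^2/2}\sum_{n\ge0}x^{\otimes n}/\sqrt{n!}.$$

Then $\langle\mathcal E(x),\mathcal E(y)\rangle=e^{-\|x-y\|^2/2}$. Choose closed subspaces $\{0\}=X_0\subset X_1\subset\cdots$ with dense union and with each $X_{n+1}\ominus X_n$ infinite-dimensional. Let $Q_n$ be the orthogonal projection onto $X_n^\perp$. The projection of $\mathcal E(x)$ onto $\mathcal F(X_n)$ is $e^{-\|Q_nx\|^2/2}\mathcal E(x-Q_nx)$.

Let $d\mu=s^{-2}\log^3s\,ds$ on $(1,\infty)$, and put $\mathcal K_n=L^2(\mu;\mathcal F(X_n))$. Choose a linear isometry $J:L^2(\mu;\mathcal F(X))\to X$ that maps $\mathcal K_0$ into $X_1$ and each $\mathcal K_n\ominus\mathcal K_{n-1}$ into $X_{n+1}\ominus X_n$. Define

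$$G(x)=J\big(s\mapsto\mathcal E(\sqrt s\,x)\big).$$

For $x\ne y$, write $u=x-y$, $d=\|u\|$, and $w=G(x)-G(y)$. Then $\|w\|=dK(d)$, where

$$K(d)^2=\int_1^\infty\varphi(sd^2)\log^3s\,\frac{ds}s,\qquad\varphi(t)=\frac{2(1-e^{-t/2})}{t}.$$

The functions $\varphi$ and $K$ decrease, and $1-t/4\le\varphi(t)\le\min\{1,2/t\}$. With $\ell=\log(1/d^2)$, it follows for small $d$ that

$$\big|K(d)^2-\ell^4/4\big|\le3\ell^3. \tag{9}$$

Put $\theta=e^{-10}$. Let $n$ be the largest integer with $\tau:=\|Q_nu\|\ge\theta d$. We estimate $\|Q_{n+1}w\|$ from below. Write

$$a=e^{-s\|Q_nx\|^2/2},\qquad b=e^{-s\|Q_ny\|^2/2},\qquad\rho=e^{-s(d^2-\tau^2)/2}.$$

Then $\|Q_{n+1}w\|^2=\int D\,d\mu$, where $D\ge0$ and

$$\begin{aligned}D&=\rho\big(2-2e^{-s\tau^2/2}-(a-b)^2\big)+(1-\rho)(2-a^2-b^2)\\&\ge\tfrac12(1+\rho)\,s\tau^2\varphi(s\tau^2)-(a-b)^2.\end{aligned}$$

Here we used $2-a^2-b^2\ge1-a^2b^2\ge1-e^{-s\tau^2/2}$.

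We integrate only over $1<s<\tau^{-2}$. On this range $\log^3s\le2\ell^3$ if $d$ is small. The number $|a-b|/s$ is the integral of $\xi e^{-s\xi^2/2}$ over an interval of length at most $\tau$. By Minkowski's inequality, $\int_0^\infty(a-b)^2s^{-2}ds\le\tau^2$.

The factor $\frac12(1+\rho)\varphi(s\tau^2)$ is at least $1-sd^2/2$ for $s\le d^{-2}$, and at least $3/8$ for $d^{-2}\le s\le\tau^{-2}$. Hence

$$\|Q_{n+1}w\|^2\ge\tau^2\Big(\frac{\ell^4}4-3\ell^3+\frac34\ell^3\log\frac d\tau\Big).$$

For small $d$, the right side increases with $\tau\in(0,d]$. By (9), it is at least $\theta^2d^2(K^2+\ell^3)$, where $K=K(d)$. Thus there is $d_0>0$ such that

$$\|Q_{n+1}w\|\ge\theta d\big(K+\tfrac12\sqrt K\big)\quad\text{for }d\le d_0. \tag{10}$$

Let $\lambda\ge\kappa:=\max\{1,2K(d_0)\}$. We always have $\|w+\lambda u\|\ge d|\lambda-K|$. If $\lambda\ge2K$, this is at least $d\sqrt\lambda/2$. If $\lambda<2K$, then $d\le d_0$. Since $\|Q_{n+1}u\|<\theta d$, (10) then gives

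$$\|w+\lambda u\|\ge\theta d\max\big\{K+\tfrac12\sqrt K-\lambda,\ |\lambda-K|\big\}\ge\tfrac14\theta d\sqrt K.$$

In both cases $\|w+\lambda u\|\ge\theta d\sqrt\lambda/6$. By (8), $F=\kappa I+G$ is a uniform P-mapping with constant $\theta^2/144$. By (9), it has the stated modulus.

A solution of $\mathrm{VOI}(X,F)$ satisfies $F(x)=0$. Since $G(0)\ne0$, we would have $x\ne0$. The numbers $\xi_n=\|Q_nx\|$ would then satisfy

$$\kappa^2\xi_{n+1}^2=\int(1-e^{-s\xi_n^2})\,d\mu=\xi_n^2K(\sqrt2\,\xi_n)^2.$$

So they are all positive. They decrease to $0$, while this equation gives $\xi_{n+1}/\xi_n\to\infty$. This is a contradiction. □

## 5. Ordered Complementarity Problems with Continuous Mappings

We return to the lattice product. A Hilbert lattice is a Banach lattice whose norm comes from an inner product.

**Theorem 12.** *A Hilbert lattice $X$ is atomic if and only if (7) is solvable for every continuous uniform P-mapping $F:X^+\to X$.*

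One implication holds for all KB-spaces, that is, Banach lattices in which increasing norm bounded nets converge. These include the reflexive Banach lattices.

**Proposition 13.** *If $X$ is an atomic KB-space and $F:X^+\to X$ is a continuous uniform P-mapping, then (7) has exactly one solution.*

*Proof.* Use the atoms as coordinates, and let $P_J$ be the band projection onto a finite set $J$ of them. Moré's theorem gives a solution $x_J\in P_JX^+$ for the mapping $P_JF$. For $y\in P_JX^+$ we have $F(x_J)(x_J-y)\le0$. So (4) yields

$$\sqrt c\,\|y-x_J\|\le\big\||F(y)(y-x_J)|^{1/2}\big\|. \tag{11}$$

Taking $y=0$ shows that the net $(x_J)$ is bounded. Pass to a subnet that converges coordinatewise to some $x$. By the KB property, $x\in X^+$ and $P_Jx\to x$.

Put $u_J=P_Jx-x_J$. For any finitely supported $g$, (11) and Lemma 3 give

$$\sqrt c\,\|u_J\|\le\big\||gu_J|^{1/2}\big\|+\big(\|F(P_Jx)-g\|\,\|u_J\|\big)^{1/2}.$$

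The first term tends to $0$, and $g$ can be taken arbitrarily close to $F(x)$. Thus $x_J\to x$ in norm, and $x$ solves (7). Uniqueness follows from (6). □

For the other implication we construct a problem that is not even feasible.

Let $\Omega$ be a probability space carrying countably many independent Gaussian white noises $W_j$ on $(0,\infty)^2$. Assume that its σ-field is generated by these noises and by a σ-field $\mathcal B_0$ independent of them. When $\mathcal B_0$ is trivial, $L^2(\Omega)$ is lattice isometric to $L^2[0,1]$.

**Theorem 14.** *On $X=L^2(\Omega)$ there are $\kappa>0$ and a bounded Hölder continuous mapping $G:X\to X$ such that $F=\kappa I+G$ satisfies*

$$\mathbb E\big((x-y)(F(x)-F(y))\big)^+\ge\tfrac14\|x-y\|^2,\quad\forall x,y\in X, \tag{12}$$

*and $F(x)\succcurlyeq0$ holds for no $x\in X$.*

Each summand of $G(x)$ will contain a rare, large factor of random sign. This factor is revealed only after nearly all of $x$ is known.

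*Tails.* Regard the first coordinate of $(0,\infty)^2$ as time. Let $\mathcal B_t$ be generated by $\mathcal B_0$ and the noises up to time $t$. Let $E_t$ be the corresponding conditional expectation, with $E_{-1}=0$. Put

$$\hat x(t)=E_nx-E_{n-1}x\quad\text{for }n\le t<n+1,\ n=0,1,\dots$$

If $\Phi$ is a combination of such functions with bounded scalar coefficients depending on $t$, orthogonality gives

$$\Big\|\int\Phi\,dt\Big\|\le\|\Phi\|_{L^2(dt)},\qquad\Big\langle u,\int\Phi\,dt\Big\rangle=\int\langle\hat u,\Phi\rangle\,dt.$$

Define

$$m_x(t)=\big(\|\hat x(t)\|^2+e^{-t}\big)^{1/2},\qquad\sigma_x(t)=\Big(\int_t^\infty m_x^2\Big)^{1/2}.$$

The function $\sigma_x$ is continuous and decreases strictly from $\sigma_x(0)\ge1$ to $0$.

Let $\eta(s)=\min\{1,(2-s)^+\}$. Fix a Lipschitz function $\phi\ge0$ supported in $[1,2]$ with $\int2s\phi(s)^2ds=1$. For $0<r\le1/2$, set

$$S_r(x)=\int_0^\infty\eta(\sigma_x/r)\,\hat x\,dt,\qquad\nu_r(x)=r^{-1}\phi(\sigma_x/r)\,m_x.$$

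By a change of variables, $\nu_r(x)$ is a nonnegative unit vector in $L^2(0,\infty)$.

*The mapping.* Put $\beta=10^{-3}$ and $A=20000$, and let $r_0>0$ be sufficiently small. The constants in $O(\cdot)$ are absolute. The symbol $o(\cdot)$ refers to $r_0\to0$, uniformly in all other data.

Index the noises by $j=(r,k)$, where $k\in\{0,1,2\}$ and the *scale* $r$ lies in $\{r_0,r_0/2,r_0/4,\dots\}$. Set

$$(H_j,p_j)=\begin{cases}(r^{-4\beta},\,r^{10\beta}),&k=0,1,\\(r^{-40\beta},\,r^{82\beta}),&k=2.\end{cases}$$

For a standard Gaussian $\gamma$, define $\vartheta_j$ by $\mathbb P(|\gamma|>\vartheta_j)=p_j$. Put $h_j(s)=\operatorname{sign}(s)(|s|-\vartheta_j)^+$. The overshoot of $|\gamma|$ above $\vartheta_j$ is stochastically smaller than $|\gamma|$, so $\mathbb Eh_j(\gamma)^2\le p_j$. Finally, let

$$z_j(x)=\begin{cases}1,&k=0,\\r^{-1}\big(S_r(x)-S_{r^{1+\beta}}(x)\big),&k=1,2,\end{cases}\qquad g_j(x)=W_j\big(\nu_{r^A}(x)\otimes\nu_r(x)\big),$$

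$$G_j(x)=H_j\,z_j(x)\,h_j(g_j(x)),\qquad G=\sum_jG_j.$$

Then $\|z_j(x)\|\le2$. The variables $g_j(x)$ and $g_j(y)$ are standard Gaussians with nonnegative correlation. Let $\mathcal G_{j,t}$ be generated by $\mathcal B_t$ and all $W_i$ with $i\ne j$. We will use two facts.

(a) If $\sigma_x(t)\le r^{1+\beta}$, then $z_j(x)$ is $\mathcal B_t$-measurable.

(b) If $\sigma_x(t)\ge2r^A$, then $g_j(x)$ involves only the part of $W_j$ after time $t$, which is independent of $\mathcal G_{j,t}$.

For a pair $x\ne y$, write $u=x-y$, $d=\|u\|$, and $\Delta\Phi=\Phi(x)-\Phi(y)$. Put

$$\tau(t)=\Big(\int_t^\infty\|\hat u\|^2\Big)^{1/2},\qquad\overline\sigma=\max\{\sigma_x,\sigma_y\},\qquad\underline\sigma=\min\{\sigma_x,\sigma_y\}.$$

Then $\|u-E_tu\|\le\tau(t)\le d$ and $\overline\sigma-\underline\sigma\le\tau\le\overline\sigma+\underline\sigma$.

**Lemma 15.** *If $\underline\sigma(T)=2r\le 1$, the integrand of $\Delta S_r$ vanishes before $T$ and has $L^2(dt)$-norm at most $4\min\{\tau(T),r\}$. Moreover, for $j=(r,k)$,*

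$$\|G_j(x)\|\le2r^\beta,\qquad\|\Delta G_j\|=O(H_jr^{-A}d). \tag{13}$$

*Proof.* Both cutoffs vanish before $T$. At a later time with $\sigma_x\le\sigma_y$, write the integrand as

$$\eta(\sigma_y/r)\,\hat u+\big(\eta(\sigma_x/r)-\eta(\sigma_y/r)\big)\hat x.$$

Its norm is at most $\|\hat u\|+r^{-1}\tau(T)m_x1_{\{\sigma_x\le2r\}}$. At the remaining times, interchange $x$ and $y$. This gives the bound $(1+2\sqrt2)\tau(T)$. The bound $4r$ follows by estimating the two integrands separately. The same decomposition gives $\|\Delta\nu_r\|=O(d/r)$.

By (a) and (b), $z_j(x)$ and $g_j(x)$ are independent. Since $H_j\sqrt{p_j}=r^\beta$, this proves the first bound in (13). It also proves the second when $d\ge r^A$.

If $d<r^A$, apply (a) and (b) at the time when $\underline\sigma=2r^A$. They show that $(z_j(x),z_j(y))$ is independent of $(g_j(x),g_j(y))$. Hence $\|\Delta G_j\|\le H_j(\|\Delta z_j\|+2\|\Delta g_j\|)=O(H_jr^{-A}d)$. □

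**Lemma 16.** *Fix $j$ and omit it from $H_j,p_j,h_j,\vartheta_j$. Let $\mathcal G$ be a σ-field, $Q\in\mathcal G$, and $V,z,z'\in L^2(\mathcal G)$. Let $(g,g')$ be a jointly Gaussian pair of standard variables, independent of $\mathcal G$, with nonnegative correlation. Put*

$$Z=z-z',\qquad w=V+H\big(zh(g)-z'h(g')\big).$$

*If $u\in L^2$ and $\|u-\mathbb E(u|\mathcal G)\|\le\varepsilon$, then*

$$\mathbb E\big[1_Q(uw)^+\big]\ge\tfrac12Hp^3\,\mathbb E\big[1_Q|uZ|\big]-p^3\|u\|\|V\|-H\varepsilon\|Z\|.$$

*Proof.* We first show, for real $a,a'$ and either sign, that

$$\mathbb P\big(\pm(ah(g)-a'h(g'))\ge|a-a'|\big)\ge p^3. \tag{14}$$

By symmetry, we may take the sign to be that of $a-a'$. The variable $ah(g)-a'h(g')$ has the same law as $ah(g')-a'h(g)$, and their sum is $(a-a')(h(g)+h(g'))$. Since $h(s)\ge s-\vartheta$, the probability in (14) is at least

$$\tfrac12\mathbb P(g+g'\ge2\vartheta+2)\ge\tfrac12\mathbb P\big(\gamma\ge\sqrt2(\vartheta+1)\big)=p^{2+o(1)}\ge p^3.$$

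Let $\bar u=\mathbb E(u|\mathcal G)$, and take $\operatorname{sign}0=1$. Consider the part of $Q$ where

$$|V|\le H|Z|/2\quad\text{and}\quad\operatorname{sign}(\bar u)\big(zh(g)-z'h(g')\big)\ge|Z|.$$

There $(uw)^+\ge(|\bar u|-|u-\bar u|)H|Z|/2$. Conditioning on $\mathcal G$ and using (14), we get

$$\mathbb E\big[1_Q(uw)^+\big]\ge\tfrac12Hp^3\,\mathbb E\big[1_Q1_{\{|V|\le H|Z|/2\}}|\bar uZ|\big]-\tfrac12H\varepsilon\|Z\|.$$

The last expectation is at least $\mathbb E[1_Q|uZ|]-\varepsilon\|Z\|-2\|u\|\|V\|/H$. □

*Proof of Theorem 14.* For small $r_0$ we have $\sum_j4r^\beta\le1$ and $\sum_j2p_j\le1/2$. Thus $G$ is bounded and $\|\Delta G\|\le1$. Interpolating the bounds in (13) gives $\|\Delta G_j\|=O(r^{\beta/2}d^\alpha)$ for a small absolute $\alpha>0$. So $G$ is Hölder continuous.

Put $d_0=r_0^A$, $\kappa=2/d_0$, and $\Sigma=\mathbb E(u\,\Delta F)^+$. Note that $\Sigma\ge\mathbb E(u\,\Delta G)^+$.

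*Step 1: choice of a scale.* If $d\ge d_0$, then $\Sigma\ge\kappa d^2-d\ge d^2$. Assume $d<d_0$, and define $t_0$ by $\overline\sigma(t_0)=3d_0$. Then $\underline\sigma(t_0)\ge2d_0$.

The event that all $h_j(g_j(x))$ and $h_j(g_j(y))$ vanish has probability at least $1/2$. By (b), it is independent of $\mathcal B_{t_0}$. If $\tau(t_0)\le d/10$, the restriction of $u$ to this event has norm at least $0.9d/\sqrt2-0.1d\ge d/2$. Since $\Delta F=\kappa u$ there, (12) follows.

We may therefore assume $\tau(t_0)>d/10$. The continuous function $\overline\sigma^{-\beta}\tau^2$ tends to $0$ at infinity, so it attains its maximum at some $t_*$. Put $s=\overline\sigma(t_*)$ and $b=\tau(t_*)$. Then

$$\tau\le(\overline\sigma/s)^{\beta/2}b,\qquad b\le2s. \tag{15}$$

Comparison with $t_0$ gives $s^{-\beta}b^2\ge(3d_0)^{-\beta}d^2/100\ge d^2$. Since $b\le d$, it also gives $s=O(d_0)$, so $s\le r_0/10$. Choose the scale $r$ with $s\le r<2s$. Then

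$$d\le2r^{-\beta/2}b. \tag{16}$$

Define $T$ by $\underline\sigma(T)=2r^A$.

*Step 2: the case $\tau(T)\le r^{31\beta}b$.* Let $j=(r,1)$ and $Z=\Delta z_j$. We first prove

$$\langle u,Z\rangle\ge\frac{b^2}{2r},\qquad\|Z\|\le\frac{6b}r. \tag{17}$$

Let $\underline\sigma(T_1)=2r$, so that $T_1<t_*$. By (15), the ratio $\xi=\overline\sigma(T_1)/s$ satisfies $\xi\le4+2\sqrt\xi$. Hence $\xi\le11$ and $\tau(T_1)^2\le11^\beta b^2\le1.003b^2$. After $t_*$, the integrand of $\Delta S_r$ equals $\hat u$. Lemma 15 gives $\|\Delta S_r\|\le5b$ and

$$\langle u,\Delta S_r\rangle\ge b^2-4\tau(T_1)\big(\tau(T_1)^2-b^2\big)^{1/2}\ge\tfrac34b^2.$$

Next let $\underline\sigma(T_2)=2r^{1+\beta}$. If $\tau(T_2)\le r^{1+\beta/2}$, then $\overline\sigma(T_2)=o(s)$, and (15) gives $\tau(T_2)=o(b)$. Otherwise $r^{1+\beta}\le r^{\beta/2}\tau(T_1)=o(b)$. In either case, Lemma 15 shows that $\Delta S_{r^{1+\beta}}$ has norm $o(b)$ and inner product $o(b^2)$ with $u$. This proves (17).

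Define $T_0$ by $\overline\sigma(T_0)=r^{1+\beta}$. By (15), $\tau(T_0)=o(b)$. Also $T_0<T$, because $\overline\sigma(T)\le2r^A+2r^{1+31\beta}<r^{1+\beta}$.

Call an index of scale $r'$ *early* if $2(r')^A>\underline\sigma(T_0)$. This forces $r'>r$. Let $V$ be the sum of $\Delta G_i$ over the early indices. By (a), $V$, $z_j(x)$, and $z_j(y)$ are $\mathcal G_{j,T}$-measurable. Moreover,

$$\|V\|=O(r^{-1-2\beta}d). \tag{18}$$

If $d\ge r^{1+\beta}/2$, this follows from $\|V\|\le1$. Otherwise each early index has $(r')^A>r^{1+\beta}/4$. Summing (13) then gives $\|V\|=O(r^{-(1+\beta)(1+40\beta/A)}d)$, which implies (18).

Let $Q$ be the event that $h_i(g_i(x))=h_i(g_i(y))=0$ for every $i\ne j$ that is not early. Then $Q\in\mathcal G_{j,T}$ and $\mathbb P(Q)\ge1/2$. On $Q$ we have $\Delta G=V+\Delta G_j$. By (a) and (b), $Z$ is $\mathcal B_{T_0}$-measurable and $Q$ is independent of $\mathcal B_{T_0}$. So

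$$\mathbb E[1_QuZ]\ge\mathbb P(Q)\langle u,Z\rangle-\tau(T_0)\|Z\|\ge\frac{b^2}{5r}.$$

Apply Lemma 16 with $\mathcal G=\mathcal G_{j,T}$ and $\varepsilon=r^{31\beta}b$. By (16)–(18),

$$\Sigma\ge\tfrac1{10}r^{26\beta-1}b^2-O(r^{27\beta-1}b^2)\ge d^2.$$

*Step 3: the case $\tau(T)>r^{31\beta}b$.* By symmetry, assume $\sigma_y(T)=2r^A$. Put $s'=\sigma_x(T)$. By (15), $s'\ge sr^{62}\ge r^{63}/2$. Hence $s'/2\le\tau(T)\le2s'$, and (15) then gives $s'\le5s$.

Choose the scale $r_1\in(s'/4,s'/2]$. Then $r^{63}/8\le r_1\le3r$. Using (16), we obtain

$$r^A\le r_1^{300},\qquad d=O(r_1^{1-32\beta}). \tag{19}$$

Let $j=(r_1,2)$ and $Z=z_j(x)$. The cutoff defining $Z$ takes values in $[0,1]$, vanishes before $T$, and equals $1$ where $2r_1^{1+\beta}\le\sigma_x\le r_1$. Since $e^{-T}\le\sigma_y(T)^2=4r^{2A}$, we have

$$r_1\langle u,Z\rangle\ge r_1^2-4r_1^{2+2\beta}-4r^{2A}-4r^Ar_1\ge r_1^2/2.$$

Define $T'>T$ by $\sigma_x(T')=2r_1^A$. By (19), $\overline\sigma(T')\le2r_1^{300}$. Let $\mathcal G$ be generated by $\mathcal G_{j,T'}$ and $g_j(y)$.

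The function $\nu_{r_1}(x)$ is supported after $T$, while $\nu_{r_1}(y)$ is supported before $T$. So $g_j(x)$ is orthogonal to $g_j(y)$. Together with (b), this shows that $g_j(x)$ is independent of $\mathcal G$.

By (a), the variables $z_i(x)$ and $z_i(y)$ of all scales at least $r_1^{290}$ are $\mathcal G$-measurable. Collecting the smaller scales in a term $e$, we can write

$$\Delta G=V+G_j(x)+e,$$

where $V$ is $\mathcal G$-measurable, $\|V\|\le1$, and $\|e\|=O(r_1^{290\beta})$. Apply Lemma 16 with $Q=\Omega$, $z'=0$, $g'=g=g_j(x)$, and $\varepsilon=4r_1^{300}$. This gives

$$\Sigma\ge\tfrac14r_1^{1+206\beta}-r_1^{246\beta}d-8r_1^{300-40\beta}-d\|e\|.$$

By (19), the right side is at least $\frac18r_1^{1+206\beta}\ge d^2$. This completes the proof of (12).

*Step 4: infeasibility.* Now fix $r_0$ and $x\in X$. Let $j=(r,0)$, and define $T$ by $\sigma_x(T)=2r^A$. Collect $\kappa(x-E_Tx)$ and the summands of scale below $r^{290}$ in a term $e$. Then $F(x)=V+G_j(x)+e$, where $V$ is $\mathcal G_{j,T}$-measurable and

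$$\|V\|\le\kappa\|x\|+1,\qquad\|e\|\le2\kappa r^A+O(r^{290\beta}).$$

Lemma 16, with $u=-1$, $z=1$, $z'=0$, and $\varepsilon=0$, gives

$$\mathbb E\,F(x)^-\ge\tfrac12r^{26\beta}-r^{30\beta}(\kappa\|x\|+1)-\|e\|.$$

This is positive for small $r$. □

*Proof of Theorem 12.* The atomic case is Proposition 13. Every Hilbert lattice is lattice isometric to some $L^2(\mu)$ [18, Section 1.b]. If it is not atomic, Maharam's theorem [20] gives a band lattice isometric to $L^2([0,1]^{\mathfrak m})$ for an infinite cardinal $\mathfrak m$.

Use countably many coordinates to generate the white noises, and the remaining ones to generate $\mathcal B_0$. Take the direct sum of the mapping of Theorem 14 on this band and the identity on the complementary band. The result is a continuous uniform P-mapping for which (7) has no solution. □

**Remark 17.** The product in Theorem 11 is not the lattice product. For the lattice product on $L^2$, the modulus (5) suffices and some Hölder modulus does not. We have not located the exact threshold between them, and we do not claim that the constant $c/4$ is best possible.

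## 6. An Application

**Example 18.** Consider a market whose goods are indexed by a measure space, with price systems in $L^2(\mu)^+$. Let $F(x)$ be the excess supply at prices $x$, and let $z$ be an outside demand. At an equilibrium, supply covers demand and goods in surplus are free. That is,

$$x\wedge(F(x)-z)=0.$$

Assume (4). This requires a definite response from the goods whose excess supply moves in the same direction as their price. The other goods may move in the opposite direction.

If $F$ is locally Lipschitz, Theorem 7 gives a unique equilibrium, which depends on $z$ with Lipschitz constant $1/c$. If there are countably many goods, continuity of $F$ is enough, by Proposition 13. With a continuum of goods it is not: Theorem 14 gives a uniformly continuous excess supply satisfying (4) for which, at $z=0$, every price system leaves a shortage on a set of goods of positive measure.
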